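# A Curvature Threshold for Computing Stationary Points over Polytopes, with Applications to Sums of Ratios and the LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fix a rational function $h$ of $k\ge3$ variables that has no poles and no critical points on a box. Let $\kappa$ be the minimum, over the box, of the second smallest eigenvalue of the Hessian of $h$ on the tangent space of its level set. We study the computation of an $\varepsilon$-stationary point of $h$, with $\varepsilon$ given in binary, over a polytope of arbitrary dimension whose first $k$ coordinates lie in the box. The problem is solvable in polynomial time if $\kappa>0$ and is CLS-complete if $\kappa<0$; the case $\kappa=0$ is left open. In particular, it is CLS-complete for a sum of three linear ratios with positive denominators, whereas two such ratios can be handled in polynomial time. The main tool is a representation of small smooth perturbations of a quadratic by linear programs of polynomial size. As an application, we consider the LASSO on the unit cube with added convex-quadratic-over-linear terms. Finding a stationary point takes polynomial time with one such term and is CLS-complete with two. With two terms and a skew-symmetric linear operator, the associated variational inequality is PPAD-complete.

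**Keywords:** variational inequality problem; pseudomonotone mapping; fractional programming; LASSO; stationary point; CLS; PPAD

**MSC:** 90C32; 90C26; 90C60; 65K15; 68Q17

## 1. Introduction

Let $C\subset\mathbf R^n$ be a polytope and let $A:C\to\mathbf R^n$ be continuous. A point $z\in C$ is an *$\varepsilon$-solution* of the variational inequality problem (VIP) for $A$ if

$$\langle Az,u-z\rangle\ge-\varepsilon\qquad\forall u\in C. \tag{1}$$

When $A=\nabla h$, we call $z$ an *$\varepsilon$-stationary point* of $h$.

In 2024, Zeng, Ceng, Zheng and Wang [1] gave a strongly convergent method for selecting a common solution of a convex minimization problem, a pseudomonotone VIP and finitely many fixed-point problems. Their application combines the LASSO with a fractional program:

$$\min_z\ \|v-\mathcal Az\|^2+\zeta\|z\|_1,\qquad\qquad \min_{z\in C}\ \frac{z^TQz+a^Tz+a_0}{b^Tz+b_0}. \tag{2}$$

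The convergence theorem assumes that a common solution exists. Since $Q$ is positive definite in [1], the fractional program has only one solution, and the assumption requires this point to solve the LASSO as well. When the criteria conflict, the usual remedy is to add them. Sums, however, do not preserve pseudomonotonicity. This raises the question of how far one can move beyond pseudomonotonicity while the VIP remains efficiently solvable.

Global minimization is known to become hard at once. It is NP-hard for quadratic programs with one negative eigenvalue [2], for $z_1-1/z_2$ over a polytope [3], and for a convex function plus one ratio [4]. See [5] for a survey of sums of ratios. These results do not concern stationary points, which are what iterative methods compute.

For stationary points, the relevant class is CLS. Fearnley, Goldberg, Hollender and Savani [6] proved that CLS $=$ PPAD $\cap$ PLS. They also proved that finding a stationary point of a smooth function on the unit square is CLS-complete when the function is given by a circuit. Later they obtained CLS-completeness for quadratic programs with box constraints [7]. For games, small rank is known to matter: bimatrix games of rank one are solvable in polynomial time [8], while those of rank three are PPAD-hard [9].

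In this paper the objective is fixed and only the polytope varies. Let $h$ be a rational function with no poles or critical points on a box $X\subset\mathbf R^k$, where $k\ge3$. Write

$$\kappa_1(z)\le\kappa_2(z)\le\dots\le\kappa_{k-1}(z)$$

for the eigenvalues of $\nabla^2h(z)$ restricted to $\nabla h(z)^\perp$. The condition $\kappa_1\ge0$ is the classical second-order test for pseudomonotonicity of $\nabla h$ [10]. We show that the computational threshold is set by the next eigenvalue. With $\kappa(h)=\min_X\kappa_2$ and $\varepsilon$ in binary, finding an $\varepsilon$-stationary point over a given polytope takes polynomial time if $\kappa(h)>0$, and is CLS-complete if $\kappa(h)<0$. For example, each of

$$z_1-\frac1{z_2}-\frac1{z_3},\qquad z_1z_2z_3,\qquad z_1-z_2^2-z_3^2 \tag{3}$$

gives a CLS-complete problem, with $X=[1,2]^3$.

The article is organized as follows. Section 2 collects the results that we quote. Section 3 proves the representation theorem and the curvature threshold. Section 4 applies them to the sum of the objectives in (2), and Section 5 lists what remains open.

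The closest earlier work is [7]. We take from it the idea of enforcing the gates of a circuit by penalties with geometrically decreasing weights. Related ideas are Mehta's simulation of circuits by parametric linear programs [9] and Hrubeš's use of exponentially small perturbations [11]. What is new here is that the gates are smooth, and that the whole simulation is made jointly convex and then replaced by a single linear program. The computation is thereby moved into the polytope, which allows an arbitrary fixed objective with $\kappa(h)<0$. Our proof does not use the theorem of [7], and it gives a short derivation of CLS-hardness for quadratic programs over polytopes, already for concave objectives of rank two. To our knowledge, the threshold and the completeness results for sums of ratios are new.

## 2. Preliminaries

All input numbers, including $\varepsilon$, are rational and written in binary. Polytopes are nonempty, bounded and given by linear inequalities. The norm is Euclidean unless indicated otherwise. A function is *efficient* if it is specified, as part of the input, by a program that evaluates it at rational points in polynomial time.

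**Lemma 1** ([6]). *We have* CLS $=$ PPAD $\cap$ PLS, *and the following problem is* CLS*-hard. Given $L$, $\varepsilon$ and an efficient function $p:[0,1]^2\to\mathbf R$ such that $p$ and $\nabla p$ are $L$-Lipschitz, find an $\varepsilon$-stationary point of $p$.*

The statement in [6] uses coordinatewise KKT conditions. A point satisfying (1) yields these conditions with tolerance $O((L+1)\sqrt\varepsilon)$, once every coordinate within $\sqrt\varepsilon$ of $0$ or $1$ is moved to that endpoint.

**Lemma 2** ([12]; see also [13]). *The following problem is* PPAD*-hard. Given $L$, $\varepsilon$ and an efficient $L$-Lipschitz map $T:[0,1]^2\to[0,1]^2$, find $s$ with $\|Ts-s\|_\infty\le\varepsilon$.*

**Lemma 3** ([14,15]). *Given a polytope $C$, numbers $L,\varepsilon>0$, and an efficient operator that is monotone, $L$-Lipschitz and bounded by $L$ on $C$, an $\varepsilon$-solution can be computed in polynomial time.*

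Here the ellipsoid method is run in the affine hull of $C$, and its output is projected onto $C$. For a convex function, an $\varepsilon$-stationary point is an $\varepsilon$-minimizer.

**Lemma 4** (Hoffman's bound [16,17]). *Given a rational matrix $E$, one can compute in polynomial time a number $H$ with the following property. Whenever $\{w\ge0:Ew=d\}$ is nonempty, every $w\ge0$ lies within distance $H\|Ew-d\|$ of this set.*

**Remark 1.** Membership in the complexity classes is standard for all problems below, since their operators are efficient and have computable Lipschitz constants. An $\varepsilon$-solution is obtained from an approximate fixed point of $u\mapsto P_C(P_Cu-AP_Cu)$, which gives membership in PPAD [13]. If $A=\nabla h$, projected gradient descent with rounding gives membership in PLS, and hence in CLS [6]. We therefore prove only hardness.

## 3. Complexity Analysis

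Put $\sigma(s)=\max\{s,0\}^2$. A *network* on $[0,1]^k$ is a list of gates

$$y_i=\sigma\big(\ell_i(x,y_1,\dots,y_{i-1})\big),\qquad i=1,\dots,m,$$

with an output $\ell(x,y)$, where $\ell_i$ and $\ell$ are rational affine functions. Its description includes a rational bound on all gate values for $x\in[0,1]^k$. Networks can multiply exactly, because $s^2=\sigma(s)+\sigma(-s)$ and $4st=(s+t)^2-(s-t)^2$.

**Lemma 5.** *Fix $k$. Given $L$, $\varepsilon$ and an efficient $L$-Lipschitz function $p$ on $[0,1]^k$, one can construct in polynomial time a network $\tilde p$ with $|\tilde p-p|\le\varepsilon$. If $\nabla p$ is also $L$-Lipschitz, one can ensure $\|\nabla\tilde p-\nabla p\|\le\varepsilon$ as well.*

**Proof.** Let

$$\beta(t)=\tfrac12\big[\sigma(t+\tfrac32)-3\sigma(t+\tfrac12)+3\sigma(t-\tfrac12)-\sigma(t-\tfrac32)\big]$$

be the quadratic B-spline. It is even and nonnegative, it vanishes for $|t|\ge\frac32$, and its integer translates sum to one. Moreover, $\beta'(t)=\beta_1(t+\frac12)-\beta_1(t-\frac12)$, where $\beta_1(t)=\max\{1-|t|,0\}$.

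Let $N=2^n$. For $j\in\{0,\dots,N+2\}^k$, let $c_j$ be a fixed-point binary approximation of $p(j/(N+2))$ with error at most $N^{-2}$. Set

$$\tilde p(x)=\sum_jc_j\prod_{i=1}^k\beta(Nx_i+1-j_i). \tag{4}$$

Then $\tilde p(x)$ is a convex combination of numbers $c_j$ whose nodes are within $O(1/N)$ of $x$. By the formula for $\beta'$, the derivative $\partial_i\tilde p(x)$ is a convex combination of differences $N(c_{j+e_i}-c_j)$ at such nodes. Both approximation errors are therefore $O((L+1)/N)$, and a polynomial $n$ suffices.

It remains to compute (4) by a small network. Split the sum into $4^k$ parts according to the residues of the $j_i$ modulo $4$. Fix a coordinate $i$ and a residue $r\in\{0,1,2,3\}$, and put $s_0=(Nx_i+3-r)/4\in[0,2^n]$. The weight of the index $j_i=4a+r$ is $\beta(4(s_0-a)-2)$. It vanishes unless $a=\lfloor s_0\rfloor$ and $\operatorname{dist}(s_0,\mathbf Z)>\frac18$.

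The function $\theta(t)=2\sigma(t)-4\sigma(t-\frac12)+2\sigma(t-1)$ is nondecreasing. It equals $0$ for $t\le0$, equals $\frac12$ at $t=\frac12$, and equals $1$ for $t\ge1$. For $l=1,\dots,n$, compute

$$d_l=s_{l-1}-2^{n-l},\qquad b_l=\theta(4d_l+\tfrac12),\qquad s_l=(2b_l-1)d_l .$$

We always have $0\le s_l\le|d_l|\le2^{n-l}$. If $|d_l|\ge\frac18$, then $b_l\in\{0,1\}$ and $s_l=|d_l|$. There are two cases.

- If $\operatorname{dist}(s_0,\mathbf Z)>\frac18$, every step is an exact reflection. Then $s_n$ equals $s_0-a$ or $1-(s_0-a)$, and $a=\lfloor s_0\rfloor$ is computable in polynomial time from the bits $b_l$.
- If $\operatorname{dist}(s_0,\mathbf Z)\le\frac18$, the same inequality holds for every $s_l$, by induction. Then $\beta(4s_n-2)=0$.

In the first case $\beta(4s_n-2)$ is the only nonzero weight, and in the second all weights vanish.

A Boolean circuit of polynomial size computes the digits of $c_j$ from the bits of all $k$ coordinates. Implement its NAND gates as $1-st$. All their values then lie in $[0,1]$, even when the inputs are fractional. Multiplying the resulting number by the $k$ weights $\beta(4s_n-2)$ gives the chosen part of (4) exactly. All gate values are bounded by $2^{\mathrm{poly}}$. □

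The next lemma uses the folding idea of Ben-Tal and Nemirovski [18], in the form of Yarotsky's approximation of the square [19].

**Lemma 6.** *Let $Q_0$ be a polytope and let $\Psi=\lambda_0+\sum_ja_j\lambda_j^{d_j}$. Here all $\lambda_j$ are affine, and for $j\ge1$ we have $a_j\ge0$, $d_j\in\{2,3,4\}$ and $\lambda_j\ge0$ on $Q_0$. Given $\delta>0$, one can construct in polynomial time a polytope $Q$ projecting onto $Q_0$ and an affine function $\tau$ such that the minimum of $\tau$ over the fiber of each $q\in Q_0$ lies in $[\Psi(q),\Psi(q)+\delta]$.*

**Proof.** Let $\Pi$ be the cone of triples $(u,v,a)$ with $0\le u\le a$ for which there exist $g_0=u,g_1,\dots,g_n$ satisfying

$$0\le g_l\le2\min\{g_{l-1},a-g_{l-1}\},\qquad u-\sum_{l=1}^n4^{-l}g_l\le v\le u .$$

Take $a=1$ and put $e(t)=t(1-t)$. For $g=2\min\{t,1-t\}$ we have $4e(t)=g+e(g)$, and $g\mapsto g+e(g)$ is increasing on $[0,1]$. Hence $4e(g_{l-1})\ge g_l+e(g_l)$, with equality when $g_l$ is as large as possible. Telescoping gives

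$$u-\sum_{l=1}^n4^{-l}g_l\ge u^2+4^{-n}e(g_n),$$

with equality when every $g_l$ is as large as possible. By homogeneity, the least admissible $v$ lies in $[u^2/a,\ u^2/a+4^{-n}a]$ for $a>0$. For $a=0$ we have $u=v=0$.

Let $u\in[0,1]$. We approximate

- $u^2$ by the least $v$ with $(u,v,1)\in\Pi$;
- $u^3$ by the least $v'$ with $(u,v,1),(v,v',u)\in\Pi$;
- $u^4$ by the least $v'$ with $(u,v,1),(v,v',1)\in\Pi$.

Each is an upper approximation with error at most $3\cdot4^{-n}$. For the cube this follows from $v^2/u-u^3=(v-u^2)(v+u^2)/u\le2(v-u^2)$. Rescale each $\lambda_j$ into $[0,1]$, introduce these variables for each term, and take $n$ large enough. □

The lemma also allows convex quadratic terms in $\Psi$. Indeed, symmetric Gaussian elimination writes such a term as an affine function plus a nonnegative rational combination of squares. Each square can be shifted by using $\lambda^2=(\lambda+c)^2-2c\lambda-c^2$.

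We can now prove the representation theorem.

**Theorem 1.** *Given a network $p$ on $[0,1]^k$ and $\varepsilon\in(0,1)$, one can construct in polynomial time a number $\eta\in(0,1)$, a polytope $Q$ projecting onto $[0,1]^k$, and an affine function $\tau$, such that*

$$V(x)=\min\{\tau(x,w):(x,w)\in Q\}$$

*has the following properties.*

*(a) On $[0,1]^k$, we have $|V(x)-\frac12\|x\|^2-\eta p(x)|\le\eta\varepsilon$ and $\eta\|\nabla p(x)\|\le\varepsilon$.*

*(b) Suppose that $x\in[0,1]^k$ and $\xi\in\mathbf R^k$ satisfy*

$$V(x')-V(x)+\langle\xi,x'-x\rangle\ge-\eta^2\varepsilon^2\qquad\forall x'\in[0,1]^k. \tag{5}$$

*Then*

$$\langle\xi+x+\eta\nabla p(x),\,u-x\rangle\ge-4k\eta\varepsilon\qquad\forall u\in[0,1]^k. \tag{6}$$

**Proof.** After rescaling the gate variables, we may write the network as $y_i=c\,\sigma(s_i)$, with a rational constant $c\ge1$. Here $s_i$ is affine in $(x,y_1,\dots,y_{i-1})$, we have $|s_i|\le1$ on $[-1,1]^{k+m}$, and the true gate values lie in $[0,\frac12]$.

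For $e\in\mathbf R^m$, define $y(x,e)$ recursively by $y_i=c\sigma(s_i)+e_i$, and put $P(x,e)=\ell(x,y(x,e))$. Thus $P(x,0)=p(x)$. On $[-1,1]$, both $c\sigma$ and its derivative are $2c$-Lipschitz. Induction over the gates therefore gives a number $B\ge1$, computable in polynomial time, with the following properties. First, $|\ell|\le B$ on $[-1,1]^{k+m}$. Second, on the set $x\in[0,1]^k$, $\|e\|\le1/B$, we have $y(x,e)\in[-1,1]^m$, and both $P$ and $\nabla P$ are $B$-Lipschitz.

Set

$$\Lambda=16c,\qquad a=\Lambda+1,\qquad K=2ca,\qquad \omega_i=(4K)^{-i},\qquad \eta=\frac{\omega_m\varepsilon^2}{2B^3},$$

and define

$$\Phi(x,y)=\tfrac12\|x\|^2+\sum_{i=1}^m\omega_i\big(y_i-c\sigma(s_i)\big)^2+\eta\,\ell(x,y),\qquad W(x)=\min_{y\in[-1,1]^m}\Phi(x,y).$$

**Claim 1.** For $x,x'\in[0,1]^k$, we have $-\eta\varepsilon\le W(x)-\frac12\|x\|^2-\eta p(x)\le0$ and

$$W(x')-W(x)\le\langle x+\eta\nabla p(x),x'-x\rangle+\eta\varepsilon\|x'-x\|+\|x'-x\|^2. \tag{7}$$

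Write a minimizer for $x$ as $y(x,e^*)$. Comparison with $e=0$ gives $\omega_m\|e^*\|^2\le2\eta B$, that is, $\|e^*\|\le\varepsilon/B$. Hence $|P(x,e^*)-p(x)|\le\varepsilon$ and $\|\nabla_xP(x,e^*)-\nabla p(x)\|\le\varepsilon$. The first assertion follows.

The point $y(x',e^*)$ is admissible for $x'$ and has the same penalty. Therefore

$$W(x')-W(x)\le\tfrac12\|x'\|^2-\tfrac12\|x\|^2+\eta\big(P(x',e^*)-P(x,e^*)\big).$$

Since $\eta B\le\varepsilon<1$, this gives (7).

**Claim 2.** The function $W$ is a partial minimum of a function $\Psi$ to which Lemma 6 applies.

Put $G(y,t)=\frac12y^2+(K-2cy)t^2+c^2t^4$. For $|y|\le1$ it is increasing in $t\ge0$. Hence, for $|y|,|s|\le1$,

$$\big(y-c\sigma(s)\big)^2=\tfrac12y^2-Ks^2+\min\big\{G(y,t)+K\bar t^{\,2}:\ t,\bar t\in[0,1],\ t\ge s,\ \bar t\ge-s\big\}. \tag{8}$$

Expanding the cubes verifies the identity

$$G(y,t)=c^2t^4+\frac c{3\Lambda^2}\Big[(a-y+\Lambda t)^3+(a-y-\Lambda t)^3+2(a+y)^3-4a^3\Big]+\Big(\frac12-\frac{4ca}{\Lambda^2}\Big)y^2. \tag{9}$$

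The three cubed expressions are nonnegative for $|y|\le1$ and $t\in[0,1]$. Also, $4ca/\Lambda^2\le17/64<1/2$. So $G$ has the required form.

After substituting (8) into $\Phi$, the only terms left to check are

$$\tfrac12\|x\|^2+\sum_i\omega_i\big(\tfrac12y_i^2-Ks_i^2\big). \tag{10}$$

Because $|s_i|\le1$ on a cube centered at the origin, the linear part of $s_i$ has norm at most one. Its square is therefore at most $\|x\|^2+\sum_{j<i}y_j^2$. With $\omega_0=1$, we have $K\sum_{i>j}\omega_i\le\omega_j/3$ for every $j\ge0$. Thus (10) is a convex quadratic, and Claim 2 follows.

Lemma 6 now produces $Q$ and $\tau$ with $W\le V\le W+\eta^2\varepsilon^2$. Together with Claim 1 and $\eta B\le\varepsilon$, this proves (a). For (b), insert $x'=x+\eta\varepsilon(u-x)$ into (5) and (7). We obtain

$$\eta\varepsilon\,\langle\xi+x+\eta\nabla p(x),u-x\rangle\ge-(2+\sqrt k+k)\,\eta^2\varepsilon^2,$$

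which implies (6). □

We turn to fixed objectives, under the following standing hypothesis.

**Condition 1.** *$X\subset\mathbf R^k$, $k\ge3$, is a closed rational box with nonempty interior. The function $h$ is a quotient of polynomials with rational coefficients, the denominator does not vanish on $X$, and $\nabla h\ne0$ on $X$.*

Let $\mathrm{SP}(h)$ be the following problem: given $\varepsilon>0$ and a polytope $C\subset X\times\mathbf R^n$, find an $\varepsilon$-stationary point of $(z,w)\mapsto h(z)$ on $C$. The dimension $n$ is part of the input. Constants in $O(\cdot)$ may depend on $h$ and $X$.

**Lemma 7.** *Suppose that Condition 1 holds and $\kappa(h)>0$. There exist a function $g=(h+c)^N$ with $c$ rational, $N$ a positive integer and $h+c\ge1$ on $X$, finitely many rational boxes $B_j\subset X$, rational vectors $b_j$, and positive rationals $\Lambda,\mu,r$, such that:*

*(i) $\nabla^2g+\Lambda b_jb_j^T\succeq\mu I$ on $B_j$;*

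*(ii) for each $z\in X$, the set $\{u\in X:\|u-z\|_\infty\le r\}$ lies in some $B_j$.*

**Proof.** The Hessian of $g$ is a positive multiple of $\nabla^2h+\frac{N-1}{h+c}\nabla h\nabla h^T$. At each $z$, the matrix $\nabla^2h(z)$ is positive definite on a $(k-2)$-dimensional subspace $U\subset\nabla h(z)^\perp$. By a Schur complement argument, $\nabla^2g(z)$ is positive definite on the hyperplane $U+\mathbf R\nabla h(z)$ when $N$ is large. This persists near $z$ and for larger $N$, so compactness gives one $N$ for all $z$.

Tilt the hyperplane slightly so that it has a rational normal $b$. Then $\nabla^2g+\Lambda bb^T\succ0$ near $z$ for large $\Lambda$. Take a finite subcover and a Lebesgue number. □

Fix a rational $\gamma>0$ with $24\Lambda\gamma^2\le\mu r^2$. Let $\Sigma$ be the finite set of integer multiples of $\gamma$ of absolute value at most $2\gamma+\max_{j,\,z\in X}|\langle b_j,z\rangle|$. Let $Z\subset X$ be the projection of $C$, and put

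$$G_j(z,s)=g(z)+\tfrac\Lambda2\big(\langle b_j,z\rangle-s\big)^2 .$$

**Algorithm 1.**

**Initial Step:** Choose a large integer $M$ and put $\delta=M^{-2}$. For $Z\cap B_j\neq\emptyset$, let $z_j(s)$ denote the $\delta$-stationary point of $G_j(\cdot,s)$ on $Z\cap B_j$ returned by Lemma 3, applied on $C\cap(B_j\times\mathbf R^n)$.

**Step 1.** Compute $z_j(s)$ for all such $j$ and all $s\in\Sigma$. Let $z^*$ be one of these points with the least value of $g$.

**Step 2.** Choose $j$ for $z^*$ as in Lemma 7(ii). Put $s^*=\langle b_j,z^*\rangle$, and choose $s^\pm\in\Sigma$ with $\gamma\le\pm(s^\pm-s^*)\le2\gamma$. Form a grid by dividing each of $[s^-,s^*]$ and $[s^*,s^+]$ into $M$ equal parts.

**Step 3.** Put $\chi(s)=G_j(z_j(s),s)+(s-s^*)^2/M$. Starting with $(s^-,s^*,s^+)$, maintain three grid points whose middle $\chi$-value is no larger than the outer two. Bisect the gap containing more grid points until the three are consecutive.

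**Step 4.** For the middle point $s$, output $z_j(s)$ together with its lift to $C$.

**Theorem 2.** *Suppose that Condition 1 holds.*

*(i) If $\kappa(h)>0$, then $\mathrm{SP}(h)$ is solvable in polynomial time.*

*(ii) If $\kappa(h)<0$, then $\mathrm{SP}(h)$ is* CLS*-complete.*

**Proof.** (i) We show that Algorithm 1 returns an $O(1/M)$-stationary point of $g$ for all large $M$. It calls Lemma 3 only $O(\log M)$ times, and $\nabla g$ is a multiple of $\nabla h$ by a factor at least one. So this suffices.

Let $\psi_j(s)=\min_{Z\cap B_j}G_j(\cdot,s)$. Step 1 gives

$$g(z^*)\le\psi_j(s)+\delta\quad\text{for all admissible $j$ and all }s\in\Sigma,\qquad g(z^*)\le\min_Zg+\tfrac12\Lambda\gamma^2+\delta. \tag{11}$$

Now fix $j$ as in Step 2. If $M\ge2/\gamma^2$, then

$$\chi(s^*)\le g(z^*)+\delta\le\psi_j(s^\pm)+2\delta\le\chi(s^\pm).$$

Hence Step 3 starts with an admissible triple. Let $z=z_j(s)$ be the output.

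**Claim 1.** We have $\Lambda|s-\langle b_j,z\rangle|=O(1/M)$.

For each of the two grid neighbors $s+d$,

$$0\le\chi(s+d)-\chi(s)\le\Lambda d\,(s-\langle b_j,z\rangle)+\tfrac12\Lambda d^2+\delta+4\gamma|d|/M .$$

The two values of $d$ have opposite signs and satisfy $\gamma/M\le|d|\le2\gamma/M$. Dividing by $|d|$ proves the claim.

**Claim 2.** We have $\|z-z^*\|\le r/2$.

Strong convexity, the inequality $|s-s^*|\le2\gamma$ and (11) give

$$\tfrac\mu2\|z-z^*\|^2\le G_j(z^*,s)-G_j(z,s)+\delta\le\tfrac52\Lambda\gamma^2+2\delta\le3\Lambda\gamma^2$$

for large $M$. The choice of $\gamma$ proves the claim.

By Claim 2, there is a constant $\theta>0$ such that $z+\theta(u-z)\in Z\cap B_j$ for every $u\in Z$. The $\delta$-stationarity of $z$ and Claim 1 now give $\langle\nabla g(z),u-z\rangle\ge-\delta/\theta-O(1/M)$, as required.

(ii) By continuity, $\kappa_2(z_0)<0$ at some rational interior point $z_0$ of $X$. Put $H=\nabla^2h(z_0)$. Choose rational vectors $e,v_1,v_2$ with

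$$\langle\nabla h(z_0),e\rangle=1,\qquad \langle\nabla h(z_0),v_j\rangle=0,\qquad \langle Hv_1,v_2\rangle=0,\qquad \langle Hv_j,v_j\rangle<0 .$$

Take an instance $p$ of Lemma 1 and $\varepsilon\in(0,1)$. Construct $\tilde p$ by Lemma 5, and then construct $\eta,Q,\tau,V$ for $\tilde p$ by Theorem 1. Compute $T\ge1$ with $|\tau|\le T$ on $Q$.

For a small rational $\rho\le1/T$, rescale the $v_j$ by rational factors so that $|\langle Hv_j,v_j\rangle+1|\le\rho$. Put

$$z(x,t)=z_0+\rho(x_1v_1+x_2v_2)+\rho^2te .$$

For $x\in[0,1]^2$ and $|t|\le T$, this point is within $O(\rho)$ of $z_0$, so it lies in $X$. Taylor's formula for $\nabla h$ gives

$$\rho^{-2}\,\partial_t\,h(z(x,t))=1+O(\rho),\qquad \rho^{-2}\,\nabla_x\,h(z(x,t))=-x+O(\rho T). \tag{12}$$

Consider the polytope

$$C=\big\{\big(z(x,\tau(x,w)),\,x,\,w\big):(x,w)\in Q\big\}.$$

By (12), an $\varepsilon'$-stationary point of $h$ on $C$ satisfies

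$$\tau(x',w')-\tau(x,w)-\langle x,x'-x\rangle\ge-\varepsilon'\rho^{-2}-O(\rho T)\qquad\forall(x',w')\in Q .$$

Choose $\rho$, and then $\varepsilon'$, so that the right-hand side is at least $-\eta^2\varepsilon^2$. Both numbers have polynomial length.

Minimizing over $w'$ and using $\tau(x,w)\ge V(x)$ gives (5) with $\xi=-x$. By (6), the point $x$ is $8\varepsilon$-stationary for $\tilde p$. It is therefore $10\varepsilon$-stationary for $p$, and Lemma 1 completes the proof. □

When the nonmonotonicity is confined to one known direction, neither a fixed objective nor a strict inequality is needed. The next lemma is a one-parameter bisection in the spirit of [8]. We include it to show that the hardness results are sharp.

**Lemma 8.** *Let $A$ be an efficient operator that is $C^1$ near a polytope $C$, with $\|Az\|,\|A'(z)\|\le L$ on $C$ for a given $L$. Suppose that a rational vector $b$ is given such that $\langle A'(z)d,d\rangle\ge0$ for all $z\in C$ and all $d\perp b$. Then an $\varepsilon$-solution can be computed in polynomial time.*

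**Proof.** If $b=0$, use Lemma 3. Otherwise, splitting $d$ along $b$ and $b^\perp$ gives

$$\langle A'(z)d,d\rangle\ge-3L\|d\|\,|\langle b,d\rangle|/\|b\| .$$

For $\mu>0$ and $\Lambda=9L^2/(4\mu\|b\|^2)$, the operator

$$z\mapsto Az+2\mu z+\Lambda(\langle b,z\rangle-s)\,b$$

is therefore $\mu$-strongly monotone on $C$. The solution $z(s)$ of its VIP is $(\Lambda\|b\|/\mu)$-Lipschitz in $s$. Every $\delta$-solution lies within $\sqrt{\delta/\mu}$ of $z(s)$.

The function $\langle b,z(s)\rangle-s$ is nonnegative at $s=\min_C\langle b,\cdot\rangle$ and nonpositive at $s=\max_C\langle b,\cdot\rangle$. Choose $\mu$ so that the term $2\mu z$ changes (1) by at most $\varepsilon/3$. Bisection and Lemma 3 then produce, in polynomial time, an $\varepsilon/3$-solution at which the term containing $\Lambda$ also changes (1) by at most $\varepsilon/3$. □

By a *ratio* we mean a function $q/\ell$, where $q$ is convex quadratic (possibly affine) and $\ell$ is affine and positive on the feasible polytope. The gradient of a single ratio is pseudomonotone there.

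**Corollary 1.** *Consider the problem of finding an $\varepsilon$-stationary point over a given polytope.*

*(i) It is* CLS*-complete for each function in (3), with $(z_1,z_2,z_3)\in[1,2]^3$. In particular, it is* CLS*-complete for sums of three linear ratios, for products of three affine functions, and for concave quadratics of rank two.*

*(ii) It is solvable in polynomial time for sums of two ratios, and for quadratics with at most one negative eigenvalue. The latter include products of two affine functions.*

**Proof.** (i) For the first and third functions, $\nabla h^\perp$ is a graph over the $(z_2,z_3)$-plane, and the Hessian is negative definite on it. For the second, $\nabla^2h=h\,\nabla^2\log h$ on $\nabla h^\perp$, which is negative definite. Apply Theorem 2(ii).

(ii) Suppose that the Hessian $H$ of a quadratic has exactly one negative eigenvalue. Compute a rational $v$ with $\langle Hv,v\rangle<0$. Then $H$ is positive semidefinite on $(Hv)^\perp$, so Lemma 8 applies. The convex case is Lemma 3.

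For $q_1/\ell_1+q_2/\ell_2$, use the Charnes–Cooper substitution $(u,t)=(z,1)/\ell_1(z)$ [20]. It maps $C$ onto a polytope. The objective becomes $\hat q_1+\hat q_2/\hat\ell_2$, where $\hat q_j=t\,q_j(u/t)$ is convex and $\hat\ell_2=t\,\ell_2(u/t)$ is linear. Its Hessian is positive semidefinite on $\ker\hat\ell_2$, so Lemma 8 applies again. The substitution maps segments to segments, and changes the tolerance in (1) by a factor of at most $\max_C\ell_1/\min_C\ell_1$. □

## 4. An Application

We return to (2). On the cube $C=[0,1]^n$ of admissible pixel intensities, consider

$$h(z)=\|v-\mathcal Az\|^2+\zeta\|z\|_1+\sum_{j=1}^r\frac{q_j(z)}{\ell_j(z)},\qquad Az=\nabla h(z)+Dz. \tag{13}$$

Here $\zeta>0$ is a fixed rational number, the $q_j/\ell_j$ are ratios, and $D$ is skew-symmetric, as in the affine test operator recalled in [1]. On $C$ we read $\|z\|_1$ as $\sum_iz_i$. The input consists of $\varepsilon$ and the explicit coefficients in (13).

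We first realize the function $V$ by a LASSO objective.

**Lemma 9.** *Let $V$ be as in Theorem 1, let $\lambda$ be affine on $\mathbf R^k$, and let $\delta\in(0,1)$. One can construct in polynomial time a function $f(z)=\|v-\mathcal Az\|^2+\zeta\|z\|_1$ of $z=(x,w)\in[0,1]^{k+m}$ and a constant $c_0$ such that*

$$\Big|\min_wf(x,w)-V(x)-\lambda(x)-c_0\Big|\le\delta\qquad\forall x\in[0,1]^k .$$

*Moreover, every minimizing $w$ satisfies $\|w\|\le\frac18$.*

**Proof.** Translate $w$, add slack variables and rescale. We may then assume that

$$Q=\{(x,w):x\in[0,1]^k,\ w\ge0,\ E(x,w)=d\},$$

where one of the equations is $\sum_iw_i=\frac1{16}$. Put $\varrho=\|E(x,w)-d\|$. Lemma 4 gives a number $Y$ with $\tau(x,w)\ge V(x)-Y\varrho$ on the cube. For positive rationals $M$ and $\alpha$, define

$$f(z)=\tau(z)+\lambda(x)+M^2\varrho^2+\alpha^2\|z\|^2+c_0 .$$

After subtracting $\zeta\sum_iz_i$, complete the square in the term $\alpha^2\|z\|^2$. This shows that $f$ has the required form for a suitable $c_0$.

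The difference $\min_wf-V-\lambda-c_0$ lies in $[-Y^2/(4M^2),\ \alpha^2(k+m)]$. Choose $\alpha$ small and $M$ large to obtain the first assertion. At a minimizer, $M^2\varrho^2-Y\varrho\le1$. For large $M$ this gives $\varrho\le\frac1{16}$, and hence $\sum_iw_i\le\frac18$. □

**Theorem 3.** *Consider the problem of finding an $\varepsilon$-solution of the VIP for the operator $A$ in (13).*

*(i) For $r=1$, it is solvable in polynomial time.*

*(ii) For $r=2$ and $D=0$, it is* CLS*-complete.*

*(iii) For $r=2$ and arbitrary skew-symmetric $D$, it is* PPAD*-complete.*

*(iv) For $r=1$ and $D=0$, it is* NP*-hard to distinguish instances having an exact solution of norm at most $\frac38$ from instances in which every $\varepsilon$-solution has norm at least $\frac34$.*

*The hardness assertions hold with affine numerators $q_j$.*

**Proof.** For (i), apply Lemma 8 with $b=\nabla\ell_1$. On $b^\perp$, the Hessian of $q_1/\ell_1$ equals $\nabla^2q_1/\ell_1\succeq0$.

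The other parts use a common construction. For $0<\rho<\frac12$ and $|u|\le1$, the linear ratio $R(u)=u/(2\rho(1+\rho u))$ satisfies

$$R(u)=\frac u{2\rho}-\frac{u^2}2+O(\rho),\qquad R'(u)=\frac1{2\rho}-u+O(\rho). \tag{14}$$

Apply Theorem 1 to a network with $k\le4$ inputs and a tolerance $\varepsilon$. Let $\lambda_0,u_1,\dots,u_r$ be linear functions of $x$ with $|u_j|\le1$ on $[0,1]^k$, and let $D_0$ be a skew-symmetric $k\times k$ matrix. Take $f$ from Lemma 9 with $\lambda=\lambda_0-\sum_ju_j/(2\rho)$, and set

$$h(x,w)=f(x,w)+\sum_jR(u_j(x)),\qquad D(x,w)=(D_0x,0).$$

Let $z=(x,w)$ be an $\varepsilon'$-solution. Convexity of $f$ gives

$$f(z')-f(z)+\Big\langle\sum_jR'(u_j(x))\nabla u_j+D_0x,\ x'-x\Big\rangle\ge-\varepsilon'\qquad\forall z'=(x',w')\in C .$$

Minimize over $w'$, and use Lemma 9 and (14). If $\delta,\rho,\varepsilon'$ are sufficiently small constant multiples of $\eta^2\varepsilon^2$, we obtain (5) with

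$$\xi=\nabla\lambda_0-\sum_ju_j(x)\nabla u_j+D_0x. \tag{15}$$

(ii) Use the network $\tilde p$ from the proof of Theorem 2(ii), with $u_j=x_j$, $\lambda_0=0$ and $D_0=0$. Then $\xi=-x$. As before, $x$ is $10\varepsilon$-stationary for $p$.

(iii) Let $T$ be an instance of Lemma 2, and let $\varepsilon\le\frac14$. Lemma 5 gives networks $F_j$ with $|F_j(s)-((Ts)_j-s_j)|\le\varepsilon$ for $j=1,2$. Write $x=(s,t)\in[0,1]^2\times[0,1]^2$, and use the network

$$p(s,t)=\sum_{j=1}^2(t_j-\tfrac12)F_j(s).$$

Take $u_j=s_j-t_j$, $\lambda_0=-s_1-s_2$ and $D_0(s,t)=(t,-s)$. Then (15) gives $\xi+x=(2t-\mathbf 1,0)$. So (6) reads

$$\langle2t-\mathbf 1+\eta\nabla_sp,\ s'-s\rangle+\eta\langle F(s),t'-t\rangle\ge-16\eta\varepsilon\qquad\forall s',t'\in[0,1]^2. \tag{16}$$

Suppose that $(Ts)_j-s_j>100\varepsilon$. Then $F_j(s)>99\varepsilon$. Changing only $t_j$ to $0$ in (16) gives $t_j<\frac14$. By Theorem 1(a), we then have $2t_j-1+\eta\,\partial_{s_j}p\le-\frac14$.

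Changing only $s_j$ to $1$ now gives $1-s_j\le64\varepsilon$. This contradicts $(Ts)_j\le1$. The case $(Ts)_j-s_j<-100\varepsilon$ is symmetric. Hence $\|Ts-s\|_\infty\le100\varepsilon$, and Lemma 2 applies.

(iv) Given a Boolean formula in $\nu$ variables, identify assignments with integers $0\le a<2^\nu$. Put

$$p(x)=-x-4\sum_{a\text{ satisfying}}\beta\big(2^{\nu+4}x-4a-2\big),\qquad x\in[0,1].$$

The bumps have disjoint supports contained in $[0,\frac14]$, so $p$ is efficient. Apply Lemma 5 and the common construction with $\varepsilon=\frac1{100}$, $u_1=x$, $\lambda_0=0$ and $D_0=0$.

If the formula is unsatisfiable, then $p'=-1$. For every $\varepsilon'$-solution, (6) with $u=1$ gives $(1-\varepsilon)(1-x)\le4\varepsilon$. Thus $\|z\|\ge x\ge\frac34$.

If the formula is satisfiable, then $\min p\le-3$, because $\beta(0)=\frac34$. On the other hand, $p\ge-1$ on $[\frac14,1]$. By Theorem 1(a), Lemma 9 and (14), the function $\min_wh(x,w)$ differs from $c_0+\eta p(x)$ by at most $3\eta\varepsilon$. A global minimizer of $h$ therefore has $x\le\frac14$ and $\|w\|\le\frac18$. It is an exact solution of norm at most $\frac38$. □

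Part (iv) concerns the outer level of the bilevel model in [1], where $\frac12\|z\|^2$ is minimized over the solutions. Once the two criteria in (2) are added, some solution can still be found in polynomial time, but selecting the one of least norm is NP-hard.

## 5. Conclusions

For a fixed rational objective without poles or critical points on a box, the complexity of stationary points over polytopes is determined by the sign of $\kappa(h)$ whenever this number is nonzero. For sums of ratios, the transition from polynomial time to CLS-completeness occurs between two and three terms. With a LASSO term present, it occurs between one and two ratios.

The reductions use exponentially small tolerances. They exclude running times polynomial in the input length and $\log(1/\varepsilon)$, unless the complexity class in question is solvable in polynomial time. They do not exclude bounds polynomial in $1/\varepsilon$ and the magnitudes of the data.

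Two questions remain open. The first is the borderline case $\kappa(h)=0$, beyond the examples covered by Lemma 8 and Corollary 1. The second is the corresponding classification for a fixed operator that is not a gradient.
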